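\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Multiple Assignment Saves at Most One Buffer\\ in Obstruction-Free Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ellen, Gelashvili, Shavit, and Zhu proposed ranking synchronization instructions by the number of memory locations that $n$ processes need to solve obstruction-free consensus. For $\ell$-buffers, which retain the last $\ell$ values written to them, they showed that $\lceil n/\ell\rceil$ locations suffice. If a process may write to many locations in one atomic step, their lower bound is $\lceil (n-1)/(2\ell)\rceil$. This leaves open whether such multiple assignments can halve the space.

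We show that they save at most one location: $\lceil (n-1)/\ell\rceil$ $\ell$-buffers are necessary, even with multiple assignment and atomic snapshots. This is optimal unless $\ell$ divides $n-1$, in which case a gap of one remains. For registers with multiple assignment, it raises the lower bound from $\lceil (n-1)/2\rceil$ to $n-1$. We also show that exactly $\lceil n/\ell\rceil$ $\ell$-buffers are needed if at least one process never performs a multiple assignment. In particular, this settles the question of Ellen et al.\ about the exact space complexity without multiple assignment. Both lower bounds hold for binary inputs and under nondeterministic solo termination.
\end{abstract}

\section{Introduction}

Herlihy's Consensus Hierarchy~\cite{Her91} measures a synchronization primitive by the number of processes that can use it to solve wait-free consensus. Ellen, Gelashvili, Shavit, and Zhu~\cite{EGSZ16} observed that this hierarchy collapses when different instructions can be applied to the same memory location. As an alternative, they measure a set of instructions by the number of locations that $n$ processes need to solve \emph{obstruction-free} consensus, in which a process is only required to decide if it runs alone for long enough.

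Their main lower bounds concern two ways of strengthening a register:
\begin{itemize}
\item an \emph{$\ell$-buffer} is a location whose read instruction returns the last $\ell$ values written to it, in order, so a $1$-buffer is a register, and
\item a \emph{multiple assignment} writes to several locations in one atomic step, as a write-only transaction does.
\end{itemize}
Both allow processes to learn the order of their writes. For example, suppose $p$ atomically writes its name to registers $1$ and $2$, and $q$ atomically writes its name to registers $2$ and $3$. Registers $1$ and $3$ show who has written and, if both have, register $2$ shows who was first. Using this idea, Herlihy~\cite{Her91} solved wait-free consensus among $2k-2$ processes with assignments to $k\ge2$ registers. Similarly, an $\ell$-buffer has consensus number $\ell$~\cite{MPR18}. The question is how much space this power can save.

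For registers alone, the space complexity is known. Fich, Herlihy, and Shavit~\cite{FHS98} proved a lower bound of $\Omega(\sqrt n)$. Gelashvili~\cite{Gel15} proved a linear bound for anonymous processes, and Zhu~\cite{Zhu16} proved that $n-1$ registers are necessary in general. Ellen, Gelashvili, and Zhu~\cite{EGZ18} then obtained the tight bound of $n$. More recently, Ovens~\cite{Ove23} proved linear bounds for swap objects and for readable swap objects with a domain of constant size.

For buffers, Ellen et al.~\cite{EGSZ16} gave an algorithm that uses $\lceil n/\ell\rceil$ locations and proved a lower bound of $\lceil (n-1)/\ell\rceil$. They expected that the simulation of~\cite{EGZ18} could be extended to close this gap. That simulation is a reduction from the impossibility of wait-free consensus for two processes, so it does not apply directly when $\ell\ge2$.

With multiple assignment, the gap is much larger. The main technical result of~\cite{EGSZ16}, Theorem 7.5, is a lower bound of $\lceil (n-1)/(2\ell)\rceil$. To our knowledge, it has not been improved, even for $\ell=1$. The factor of two comes from the phenomenon in the example above. A multiple assignment can detect whether it happened before or after a block of other writes, so their proof keeps a second block in reserve to destroy the evidence. This takes $2\ell$ processes per location.

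\subsection{Our Results}

We remove the factor of two. Our bounds allow the buffers to have different capacities and allow a process to read the entire memory atomically. They hold for binary consensus among $n\ge2$ processes under nondeterministic solo termination, a condition implied by obstruction-freedom and by randomized wait-freedom. Table~\ref{tab:results} summarizes them for buffers of equal capacity.

We start, in Section~\ref{sec:boxes}, with a covering argument that keeps track of several possible states of each process. Hall's theorem chooses the block writes, and a weight function measures progress.

In Section~\ref{sec:buffers}, we prove that the capacities of the buffers must sum to at least $n$, provided some process never performs a multiple assignment. Hence, without multiple assignment, the space complexity of consensus from $\ell$-buffers is exactly $\lceil n/\ell\rceil$. For registers, this gives a direct proof of the bound in~\cite{EGZ18}.

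Our main result is in Section~\ref{sec:multi}: with unrestricted multiple assignment, the capacities must sum to at least $n-1$. Thus, the largest number of processes that can solve obstruction-free consensus using $m$ $\ell$-buffers and multiple assignment is either $m\ell$ or $m\ell+1$. The previous upper bound on this number was $2m\ell+1$. We do not determine which of the two values is correct in general. The key step is to show that no second block of writes is needed, because the writes of the first block that have left no trace can be used again.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Multiple assignment by & Previous lower bound~\cite{EGSZ16} & New lower bound & Upper bound~\cite{EGSZ16}\\
\hline
all processes & $\lceil\frac{n-1}{2\ell}\rceil$ & $\lceil\frac{n-1}{\ell}\rceil$ & $\lceil\frac n\ell\rceil$\\
\hline
all but one process & $\lceil\frac{n-1}{2\ell}\rceil$ & $\lceil\frac n\ell\rceil$ & $\lceil\frac n\ell\rceil$\\
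\hline
no process & $\lceil\frac{n-1}{\ell}\rceil$ & $\lceil\frac n\ell\rceil$ & $\lceil\frac n\ell\rceil$\\
\hline
\end{tabular}
\caption{The number of $\ell$-buffers needed for obstruction-free consensus among $n$ processes. In the last row, the tight bound for $\ell=1$ is due to~\cite{EGZ18}.}
\label{tab:results}
\end{table}

The proofs use several earlier ideas. Covering arguments are due to Burns and Lynch~\cite{BL93}, and valency arguments to Fischer, Lynch, and Paterson~\cite{FLP85}. From Zhu~\cite{Zhu16} we take the strategy of finding a block write after which both decisions are still possible, and hiding the steps of another process under it. Assigning each multiple assignment to one of its locations is the notion of packing in~\cite{EGSZ16}. The division in Section~\ref{sec:buffers} between one process that runs freely and $n-1$ that cover locations parallels the simulation in~\cite{EGZ18}. Finally, Imbs, Kuznetsov, and Rieutord~\cite{IKR17} used sets of configurations in which processes independently cover one of two registers, in a lower bound for implementing single-writer memory. The boxes of Section~\ref{sec:boxes} are a version of that idea.

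\section{Model}
\label{sec:model}

A set $P$ of $n\ge2$ asynchronous processes communicates through a finite nonempty set $\cM$ of locations. Each location $r$ is a \emph{buffer} with a positive integer \emph{capacity} $c(r)$. It contains the last $c(r)$ values appended to it, in order, padded with $\bot$ if there have been fewer. Values can be arbitrarily large. For $L\subseteq\cM$, let $c(L)=\sum_{r\in L}c(r)$. We call $c(\cM)$ the \emph{total capacity}. There are two kinds of instructions:
\begin{itemize}
\item a \emph{read} atomically returns the contents of a set of locations, and
\item a \emph{write} atomically appends one or more values to each location in a nonempty set, and returns nothing.
\end{itemize}
A write to two or more locations is a \emph{multiple assignment}. The instructions in~\cite{EGSZ16} are the special case in which a read accesses one location and a write appends one value per location.

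The state of a process determines whether it has decided and, if so, its decision. A process that has decided takes no more steps. Otherwise, its state determines its next instruction, including the arguments. After performing this instruction, the process enters a new state, chosen from a set that depends only on its old state and the response. A \emph{step} records the process, the instruction, the response, and the new state.

A \emph{configuration} specifies the state of each process and the memory contents. In an initial configuration, nothing has been appended to any location, and the state of each process is determined by its identifier and its input, which is $0$ or $1$. An \emph{execution} from a configuration $C$ is a finite sequence $\alpha$ of steps that can be performed starting from $C$. We write $C\alpha$ for the resulting configuration. A configuration is \emph{reachable} if it results from an execution from an initial configuration. An execution is \emph{$Q$-only} if all its steps are by processes in $Q$, and \emph{solo} if all its steps are by one process.

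Process $p$ \emph{can decide} $v$ from $C$ if there is a solo execution by $p$ from $C$, possibly empty, after which $p$ has decided $v$. Two configurations are \emph{indistinguishable} to $p$ if they have the same memory contents and $p$ has the same state in both. In this case, $p$ can decide the same values from both. We write $\bar v=1-v$.

A \emph{binary consensus algorithm} satisfies three conditions. In every reachable configuration, all decisions are equal (\emph{agreement}). Every decision is the input of some process (\emph{validity}). From every reachable configuration, every process can decide some value (\emph{nondeterministic solo termination}~\cite{FHS98}). For deterministic algorithms, the last condition is obstruction-freedom. All lemmas below refer to an arbitrary fixed binary consensus algorithm.

A process \emph{covers} a location if its next instruction is a write that appends to that location. A \emph{block write} by a set of processes $W$ is an execution that consists of exactly one write by each process in $W$, in any order. An execution \emph{erases} a set of locations $L$ if it consists only of writes and appends at least $c(r)$ values to each $r\in L$. It may also write outside $L$. Since writes return nothing, they can be performed regardless of the memory contents. This gives the following fact.

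\begin{observation}
\label{obs:hide}
Let $\beta$ and $\eta$ be executions from $C$ by disjoint sets of processes. Suppose $\beta$ erases $L$ and $\eta$ writes only to locations in $L$. Then $\eta\beta$ is an execution from $C$, and $C\eta\beta$ differs from $C\beta$ only in the states of processes that take steps in $\eta$.
\end{observation}

A set of processes $W$ \emph{fills} $L$ in $C$ if the processes in $W$ cover no location outside $L$, and there is a function $\pi:W\to L$ such that each $p\in W$ covers $\pi(p)$ and $|\pi^{-1}(r)|=c(r)$ for each $r\in L$. In this case, $|W|=c(L)$ and every block write by $W$ from $C$ erases $L$. Whether $W$ fills $L$ depends only on the states of the processes in $W$. We allow $W=\emptyset$ and $L=\emptyset$.

\section{Covering with Alternatives}
\label{sec:boxes}

When the steps of a process are hidden under a block write, the other processes cannot tell whether it took those steps. Thus, the adversary can delay choosing whether it did. In this section, we show how to accumulate such choices.

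A \emph{box} $\cB$ is given by fixed memory contents and a nonempty set of states $A_p$ for each process $p$. It consists of all configurations that have these memory contents and in which each process $p$ has a state in $A_p$. We require every one of these configurations to be reachable. A single reachable configuration is a box.

A set of processes $Q$ is \emph{split} in $\cB$ if, for each $v\in\{0,1\}$, some process in $Q$ can decide $v$ from some configuration in $\cB$. Note that a set containing just one deterministic process can be split, since that process may have different states in the two configurations.

\begin{lemma}
\label{lem:initial}
There is a box in which every nonempty set of processes is split.
\end{lemma}
\begin{proof}
The initial configurations form a box. By solo termination and validity, every process can decide $v$ from the initial configuration in which all inputs are $v$.
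\end{proof}

\begin{lemma}
\label{lem:limits}
Suppose $Q$ is split in a box $\cB$ and let $C\in\cB$. Then no process outside $Q$ has decided in $C$, and no set $W\subseteq P-Q$ fills $\cM$ in $C$.
\end{lemma}
\begin{proof}
What a process can decide depends only on its state and the memory contents. Hence, for each $v\in\{0,1\}$, there is a configuration $C_v\in\cB$ that agrees with $C$ on the processes outside $Q$, and a solo execution $\zeta_v$ from $C_v$ by a process in $Q$, after which that process has decided $v$.

If a process outside $Q$ has decided $u$ in $C$, then agreement is violated in $C_{\bar u}\zeta_{\bar u}$.

Suppose $W\subseteq P-Q$ fills $\cM$ in $C$, and let $\beta$ be a block write by $W$. Since $\cM$ is nonempty, there is a process $p\in W$. The configurations $C_0\zeta_0\beta$ and $C_1\zeta_1\beta$ are indistinguishable to $p$, so $p$ can decide the same value from both. In one of them, this violates agreement.
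\end{proof}

Let $N_\cB(p)$ be the set of locations that $p$ covers in at least one configuration of $\cB$. For a set of processes $X$, let $N_\cB(X)=\bigcup_{p\in X}N_\cB(p)$. The next lemma says that, if the memory is small, there is a process $z$ such that other processes can erase all of $N_\cB(z)$.

\begin{lemma}
\label{lem:hall}
Suppose $Q$ is split in a box $\cB$ and $c(\cM)\le n-|Q|$. Then there are a process $z\notin Q$, a set of processes $W$ disjoint from $Q\cup\{z\}$, and a set of locations $L$ such that
\begin{itemize}
\item[(a)] $W$ fills $L$ in some configuration of $\cB$,
\item[(b)] $N_\cB(z)\subseteq L$, and
\item[(c)] $|N_\cB(p)|\le|N_\cB(z)|$ for all $p\in W$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $N$ for $N_\cB$. Call a set of processes $X$ \emph{crowded} if $|X|>c(N(X))$.

We first show that (a) holds for any $W$ and $L$ such that $W$ has no crowded subset, $N(W)\subseteq L$, and $|W|\ge c(L)$. Hall's theorem~\cite{Hal35} states that a finite bipartite graph has a matching saturating one side if every subset $X$ of that side has at least $|X|$ neighbours. Apply it to the graph that joins each $p\in W$ to $c(r)$ copies of each $r\in N(p)$. We obtain a function $\pi:W\to L$ with $\pi(p)\in N(p)$ for all $p\in W$ and $|\pi^{-1}(r)|\le c(r)$ for all $r\in L$. Since $|W|\ge c(L)$, all these inequalities are equalities. For each $p\in W$, choose a state in $A_p$ in which $p$ covers $\pi(p)$. In this state, $p$ covers only locations in $N(p)\subseteq L$. So $W$ fills $L$ in any configuration of $\cB$ with these states.

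If $P-Q$ had no crowded subset, it would therefore fill $\cM$ in some configuration of $\cB$, contrary to Lemma~\ref{lem:limits}. Let $S$ be a minimal crowded subset of $P-Q$. It is nonempty. Choose $z\in S$ with $|N(z)|$ as large as possible, and let $W=S-\{z\}$ and $L=N(S)$. Then (b) and (c) hold. By minimality, $W$ has no crowded subset. Also, $N(W)\subseteq L$ and $|W|=|S|-1\ge c(L)$. Hence (a) holds.
\end{proof}

We will hide steps of $z$ under the writes of $W$, so that $z$ gains a new location. The processes in $W$ lose their alternative states when they write. By (c), the gain outweighs the loss if we define the \emph{weight} of a pair $(\cB,Q)$ to be
\[
\Phi(\cB,Q)=\sum_{p\in P-Q}n^{|N_\cB(p)|}.
\]
Weights are integers between $0$ and $n^{|\cM|+1}$, so every nonempty collection of pairs contains one of maximum weight.

\begin{lemma}
\label{lem:progress}
Let $\cB$, $Q$, $z$, $W$, and $L$ be as in Lemma~\ref{lem:hall}, and let $Q'\subseteq Q\cup W$. Suppose that, for each $v\in\{0,1\}$, there are a configuration $C_v\in\cB$ and a $(Q\cup W)$-only execution $\xi_v\beta_v$ from $C_v$ such that
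\begin{itemize}
\item[1.] $\beta_0$ and $\beta_1$ both erase $L$,
\item[2.] $C_0\xi_0$ and $C_1\xi_1$ have the same memory contents,
\item[3.] $C_0\xi_0\beta_0$ and $C_1\xi_1\beta_1$ are equal, except possibly for the state of one process, and
\item[4.] for each $v$, some process in $Q'$ can decide $v$ from $C_v\xi_v\beta_v$.
\end{itemize}
Then there is a box $\cB'$ in which $Q'$ is split and for which $\Phi(\cB',Q')>\Phi(\cB,Q)$.
\end{lemma}
\begin{proof}
Let $U=Q\cup W$ and $D_v=C_v\xi_v\beta_v$. Let $s_0\in A_z$ be the state of $z$ in $C_0$, which is also its state in $C_0\xi_0$. Take a solo execution by $z$ from $C_0\xi_0$ after which $z$ has decided, and let $\eta$ be its longest prefix that writes only to locations in $L$. Let $s$ be the state of $z$ after $\eta$. In state $s$, either $z$ has decided or it covers a location outside $L$.

Define $\cB'$ by the common memory contents of $D_0$ and $D_1$ and the following sets of states. For $p\in U$, the set $A'_p$ consists of the states of $p$ in $D_0$ and $D_1$. Let $A'_z=A_z\cup\{s\}$. For every other process $p$, let $A'_p=A_p$.

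We show that each $D\in\cB'$ is reachable. By condition 3, there is a value $v$ such that $D$ and $D_v$ agree on the states of all processes in $U$. Let $C\in\cB$ be the configuration that agrees with $C_v$ on $U$ and with $D$ on the processes outside $U\cup\{z\}$, and in which the state of $z$ is chosen as follows.
\begin{itemize}
\item If the state of $z$ in $D$ belongs to $A_z$, give $z$ that state. Then $D=C\xi_v\beta_v$.
\item Otherwise, $z$ has state $s$ in $D$. Give $z$ the state $s_0$. By condition 2, $C\xi_v$ and $C_0\xi_0$ are indistinguishable to $z$, so $\eta$ is an execution from $C\xi_v$. By condition 1 and Observation~\ref{obs:hide}, $D=C\xi_v\eta\beta_v$.
\end{itemize}
Since $C$ is reachable, so is $D$. Thus $\cB'$ is a box.

Both $D_0$ and $D_1$ belong to $\cB'$, so $Q'$ is split in $\cB'$ by condition 4. Since $z\notin Q'$, Lemma~\ref{lem:limits} implies that $z$ has not decided in state $s$. Hence, in state $s$, it covers a location outside $L$. Let $k=|N_\cB(z)|$. By (b), $|N_{\cB'}(z)|\ge k+1$.

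The processes outside $U\cup\{z\}$ contribute the same amount to $\Phi(\cB,Q)$ and to $\Phi(\cB',Q')$. The rest of $\Phi(\cB,Q)$ comes from $W\cup\{z\}$, which has at most $n-1$ members because $Q$ is nonempty. By (c), these processes contribute at most $(n-1)n^k$. On the other hand, $z$ alone contributes at least $n^{k+1}$ to $\Phi(\cB',Q')$.
\end{proof}

\section{Buffers}
\label{sec:buffers}

In this section, we suppose that some process $q$ never performs a multiple assignment. The other processes are unrestricted. We show that $\{q\}$ can be kept split across a block write. This leaves all $n-1$ other processes available for covering.

\begin{lemma}
\label{lem:single}
Suppose $q$ never performs a multiple assignment, $\{q\}$ is split in a box $\cB$, and a set $W\subseteq P-\{q\}$ fills $L$ in some configuration of $\cB$. Then there are configurations $C_v\in\cB$ and $(\{q\}\cup W)$-only executions $\xi_v\beta_v$ from $C_v$, for $v\in\{0,1\}$, that satisfy conditions 1--4 of Lemma~\ref{lem:progress} with $Q'=\{q\}$.
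\end{lemma}
\begin{proof}
Take a configuration of $\cB$ in which $W$ fills $L$. By changing only the state of $q$, we obtain $E_0,E_1\in\cB$ such that $q$ can decide $v$ from $E_v$. Let $\beta$ be a block write by $W$, and let $u$ be a value that $q$ can decide from $E_0\beta$.

If $q$ can decide $\bar u$ from $E_1\beta$, let $C_u=E_0$ and $C_{\bar u}=E_1$, let $\xi_0$ and $\xi_1$ be empty, and let $\beta_0=\beta_1=\beta$. Then all four conditions hold.

Otherwise, $q$ can decide $u$ from both $E_0\beta$ and $E_1\beta$. Let $C=E_{\bar u}$, and let $\zeta$ be a solo execution by $q$ from $C$ after which $q$ has decided $\bar u$. Let $\xi$ be the longest prefix of $\zeta$ such that $q$ can decide $u$ from $C\xi\beta$. The empty prefix has this property and $\zeta$ does not, so $\xi$ exists and is followed in $\zeta$ by a step $\delta$. From $C\xi\delta\beta$, process $q$ cannot decide $u$, so it can decide $\bar u$.

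Let $C_0=C_1=C$, $\xi_u=\xi$, and $\beta_u=\beta$. The choice of $\xi_{\bar u}$ and $\beta_{\bar u}$ depends on $\delta$. Since $\delta$ is not a multiple assignment, there are three cases.
\begin{itemize}
\item If $\delta$ is a read, let $\xi_{\bar u}=\xi\delta$ and $\beta_{\bar u}=\beta$. A read changes only the state of $q$, so conditions 2 and 3 hold.
\item If $\delta$ writes to a location in $L$, let $\xi_{\bar u}=\xi$ and $\beta_{\bar u}=\delta\beta$. Condition 2 is immediate, and condition 3 follows from Observation~\ref{obs:hide}.
\item If $\delta$ writes to a location outside $L$, then $C\xi\delta\beta=C\xi\beta\delta$, because $\beta$ writes only to $L$. Hence $q$ can also decide $\bar u$ from $C\xi\beta$. Let $\xi_{\bar u}=\xi$ and $\beta_{\bar u}=\beta$. Conditions 2 and 3 are immediate.
\end{itemize}
In each case, conditions 1 and 4 hold by construction.
\end{proof}

\begin{theorem}
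\label{thm:single}
Consider a binary consensus algorithm for $n\ge2$ processes that uses buffers and satisfies nondeterministic solo termination. If some process never performs a multiple assignment, then the total capacity of the buffers is at least $n$.
\end{theorem}
\begin{proof}
Let $q$ be such a process and suppose $c(\cM)\le n-1$. By Lemma~\ref{lem:initial}, there is a box in which $Q=\{q\}$ is split. Among all such boxes, choose $\cB$ to maximize $\Phi(\cB,Q)$. Let $z$, $W$, and $L$ be given by Lemma~\ref{lem:hall}. By Lemmas~\ref{lem:single} and~\ref{lem:progress}, $Q$ is split in a box $\cB'$ with $\Phi(\cB',Q)>\Phi(\cB,Q)$. This is a contradiction.
\end{proof}

Ellen et al.~\cite[Section 6.1]{EGSZ16} show, using only single-location reads and writes, that one $\ell$-buffer can simulate $\ell$ single-writer registers. They also show that $n$ single-writer registers, one per process, suffice for obstruction-free $n$-valued consensus. Hence, any collection of buffers with total capacity at least $n$ suffices. Lower bounds for binary inputs also apply to $n$-valued inputs, so we obtain an exact characterization.

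\begin{corollary}
Without multiple assignment, $n\ge2$ processes can solve obstruction-free binary or $n$-valued consensus using a given collection of buffers if and only if its total capacity is at least $n$. In particular, $\lceil n/\ell\rceil$ $\ell$-buffers are necessary and sufficient.
\end{corollary}

\section{Multiple Assignment}
\label{sec:multi}

We now allow every process to perform multiple assignments. The case missing from the proof of Lemma~\ref{lem:single} is a step $\delta$ that writes both inside and outside $L$. Such a step need not commute with the block write $\beta$, and $\beta$ does not hide it. We deal with this by transforming $\beta\delta$, in small steps, into $\delta\beta'$, where $\beta'$ is a reordering of $\beta$.

Consider a sequence $\sigma$ of writes by distinct processes. A write in $\sigma$ is \emph{visible in location $r$} if it appends to $r$ and the writes after it in $\sigma$ append fewer than $c(r)$ values to $r$. At most $c(r)$ writes are visible in $r$. A write is \emph{invisible} if it is not visible in any location. Deleting an invisible write from $\sigma$ changes neither the final memory contents nor the sets of locations that are erased. To \emph{postpone} a write is to move it to the end of the sequence.

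For example, let $L=\{1,2,3\}$ be a set of registers. Suppose $w_1$, $w_2$, and $w_3$ write to $\{1,2\}$, $\{2,3\}$, and $\{1,3\}$, respectively, and $\delta$ writes to $\{3,4\}$. In $w_1w_2w_3\delta$, the write $w_1$ is invisible. Postponing it gives $w_2w_3\delta w_1$, in which $w_2$ is invisible. Postponing $w_2$ gives $w_3\delta w_1w_2$. Now $\delta$ is not visible in any location of $L$, so this sequence has the same effect as $\delta w_3w_1w_2$. The next lemma shows that this can always be achieved.

\begin{lemma}
\label{lem:postpone}
Suppose $W$ fills $L$ in $C$. Let $\beta$ be a block write by $W$ from $C$, and let $\delta$ be a write from $C$ by a process outside $W$. Then there are orderings $\sigma_0,\sigma_1,\ldots,\sigma_t$ of the steps of $\beta\delta$, for some $t\ge0$, such that
\begin{itemize}
\item $\sigma_0=\beta\delta$,
\item for $0\le i<t$, $\sigma_{i+1}$ is obtained by postponing a write, other than $\delta$, that is invisible in $\sigma_i$, and
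\item in $\sigma_t$, the write $\delta$ is not visible in any location of $L$.
\end{itemize}
\end{lemma}
\begin{proof}
Identify each process in $W$ with its write in $\beta$. These writes can only be visible in locations of $L$. Suppose we have constructed $\sigma_i$, and $\delta$ is visible in some location of $L$ in $\sigma_i$. Then at most $c(L)-1=|W|-1$ writes in $W$ are visible anywhere, so at least one is invisible. Obtain $\sigma_{i+1}$ by postponing the \emph{earliest} invisible write in $W$.

To obtain a contradiction, suppose this continues forever. Let $X\subseteq W$ be the set of writes that are postponed infinitely often, and let $Y=W-X$. Eventually, only writes in $X$ are postponed. Once each of them has been postponed again, they form a suffix of the sequence. Thus, there is an index $j$ such that, for all $i\ge j$, the write postponed in $\sigma_i$ belongs to $X$, and every write in $Y\cup\{\delta\}$ precedes every write in $X$ in $\sigma_i$.

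The earliest invisible write of $W$ in $\sigma_j$ belongs to $X$, so no write in $Y$ is invisible in $\sigma_j$. Hence, in $\sigma_j$, every write in $Y\cup\{\delta\}$ is visible in some location of $L$.

Let $L_X\subseteq L$ be the set of locations written by $X$. Consider $r\in L_X$ and a write $w\in X$ that appends to $r$. For some $i\ge j$, the write $w$ is postponed in $\sigma_i$, so it is invisible in $\sigma_i$. The writes that follow it there all belong to $X$, and they append at least $c(r)$ values to $r$. In $\sigma_j$, all of these writes follow $Y\cup\{\delta\}$. Therefore, in $\sigma_j$, no write in $Y\cup\{\delta\}$ is visible in $r$.

So, in $\sigma_j$, every write in $Y\cup\{\delta\}$ is visible in some location of $L-L_X$. This implies that
\[
|Y|+1\le c(L-L_X).
\]
Since $W$ fills $L$, the associated function $\pi$ maps $X$ into $L_X$ and maps at most $c(r)$ writes to each location $r$. Hence $|X|\le c(L_X)$. Adding the two inequalities gives $|W|+1\le c(L)$, which contradicts $|W|=c(L)$.
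\end{proof}

Postponing an invisible write may change the memory contents. However, it can be done in two stages. First we delete the write, which no other process can detect. Then we let its process perform it, which is an ordinary step of the algorithm. This gives the following counterpart of Lemma~\ref{lem:single}, in which the split set has two members and is allowed to change.

\begin{lemma}
\label{lem:multi}
Let $Q$ be a set of two processes that is split in a reachable configuration $C$. Suppose $W\subseteq P-Q$ fills $L$ in $C$. Then there are a $(Q\cup W)$-only execution $\xi\beta$ from $C$ and a set $Q'\subseteq Q\cup W$ of two processes such that $\beta$ erases $L$ and $Q'$ is split in $C\xi\beta$.
\end{lemma}
\begin{proof}
Let $U=Q\cup W$. Call a configuration \emph{clean} if it equals $C\xi\beta$ for some $U$-only execution $\xi\beta$ in which $\beta$ erases $L$. Suppose that no set of two processes in $U$ is split in any clean configuration. Then, for each clean configuration $D$, there is a value $\mathit{val}(D)$ such that every process in $U$ can decide this value from $D$, and none can decide the other value. We use two properties.
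\begin{itemize}
\item[(i)] If $D$ and $D'$ are clean and indistinguishable to some process in $U$, then $\mathit{val}(D)=\mathit{val}(D')$.
\item[(ii)] If $D$ is clean and $w$ is a write from $D$ by a process $p\in U$, then $Dw$ is clean and $\mathit{val}(Dw)=\mathit{val}(D)$. This is because any value that $p$ can decide from $Dw$ is also a value that it can decide from $D$.
\end{itemize}

Let $\beta^*$ be any block write by $W$ from $C$, and let $u=\mathit{val}(C\beta^*)$. Since $Q$ is split in $C$, some $x\in Q$ has a solo execution $\zeta$ from $C$ after which it has decided $\bar u$. Let $y$ be the other process in $Q$. Note that $W$ fills $L$ in $C\xi$ for every prefix $\xi$ of $\zeta$.

We claim that, for every prefix $\xi$ of $\zeta$, there is a block write $\beta$ by $W$ such that $\mathit{val}(C\xi\beta)=u$. For $\xi=\zeta$, this is a contradiction, since $x$ has decided $\bar u$ in $C\zeta\beta$. So it suffices to prove the claim, which we do by induction. It holds for the empty prefix, with $\beta=\beta^*$. Suppose it holds for $\xi$, with block write $\beta$, and let $\delta$ be the next step of $\zeta$.

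If $\delta$ is a read, then $C\xi\beta$ and $C\xi\delta\beta$ are clean and indistinguishable to $y$. By (i), $\mathit{val}(C\xi\delta\beta)=u$.

Now suppose $\delta$ is a write. Let $\sigma_0,\ldots,\sigma_t$ be given by Lemma~\ref{lem:postpone}, applied to $C\xi$. Each $\sigma_i$ erases $L$, so each $C\xi\sigma_i$ is clean. By (ii),
\[
\mathit{val}(C\xi\sigma_0)=\mathit{val}(C\xi\beta\delta)=\mathit{val}(C\xi\beta)=u.
\]
For $i<t$, write $\sigma_i=\tau w\tau'$ and $\sigma_{i+1}=\tau\tau'w$, where $w$ is a write by a process in $W$ that is invisible in $\sigma_i$. Then $\tau\tau'$ erases $L$, so $C\xi\tau\tau'$ is clean. This configuration has the same memory contents as $C\xi\sigma_i$, so the two are indistinguishable to $y$. By (i) and then (ii),
\[
\mathit{val}(C\xi\sigma_i)=\mathit{val}(C\xi\tau\tau')=\mathit{val}(C\xi\sigma_{i+1}).
\]
It follows that $\mathit{val}(C\xi\sigma_t)=u$.

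Let $\beta'$ be the block write by $W$ obtained by deleting $\delta$ from $\sigma_t$. We check that $C\xi\sigma_t=C\xi\delta\beta'$. Each process takes the same steps in $\sigma_t$ and in $\delta\beta'$, so only the memory needs to be compared. A location that $\delta$ does not write receives the same sequence of values in both. So does a location outside $L$, because $\beta'$ does not write to it. Finally, let $r\in L$ be a location that $\delta$ writes. The writes after $\delta$ in $\sigma_t$ append at least $c(r)$ values to $r$, and they also form a suffix of $\beta'$. So $r$ has the same contents in both configurations.

Thus $\mathit{val}(C\xi\delta\beta')=u$, which proves the claim for $\xi\delta$.
\end{proof}

The main theorem now follows by maximizing the weight.

\begin{theorem}
\label{thm:multi}
Consider a binary consensus algorithm for $n\ge2$ processes that uses buffers and satisfies nondeterministic solo termination. Even if every process can atomically read any set of buffers and atomically write to any set of buffers, the total capacity of the buffers is at least $n-1$.
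\end{theorem}
\begin{proof}
Suppose $c(\cM)\le n-2$. Consider all pairs $(\cB,Q)$ such that $\cB$ is a box and $Q$ is a set of two processes that is split in $\cB$. By Lemma~\ref{lem:initial}, such pairs exist. Choose one of maximum weight. Let $z$, $W$, and $L$ be given by Lemma~\ref{lem:hall}, and let $C\in\cB$ be a configuration in which $W$ fills $L$.

We may assume that $Q=\{x,y\}$ is split in $C$ itself. To see this, let $u$ be a value that $x$ can decide from $C$. If $y$ can decide $\bar u$ from some configuration of $\cB$, replace its state in $C$ by its state in that configuration. Otherwise, $y$ can decide $u$ from $C$ and, since $Q$ is split in $\cB$, process $x$ can decide $\bar u$ from some configuration of $\cB$. In this case, replace the state of $x$ instead. Either way, the resulting configuration belongs to $\cB$, the set $Q$ is split in it, and $W$ still fills $L$.

Let $\xi$, $\beta$, and $Q'$ be given by Lemma~\ref{lem:multi}. The conditions of Lemma~\ref{lem:progress} hold with $C_0=C_1=C$, $\xi_0=\xi_1=\xi$, and $\beta_0=\beta_1=\beta$. Hence $Q'$ is a set of two processes that is split in a box $\cB'$ with $\Phi(\cB',Q')>\Phi(\cB,Q)$. This contradicts the choice of $(\cB,Q)$.
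\end{proof}

Together with the algorithm of~\cite[Theorem 6.3]{EGSZ16}, which uses $\lceil n/\ell\rceil$ $\ell$-buffers, this determines the space complexity to within one location.

\begin{corollary}
With multiple assignment, the number of $\ell$-buffers needed for obstruction-free binary or $n$-valued consensus among $n\ge2$ processes is at least $\lceil (n-1)/\ell\rceil$ and at most $\lceil n/\ell\rceil$. If $\ell$ does not divide $n-1$, it is exactly $\lceil n/\ell\rceil$.
\end{corollary}

\section{Conclusions and Future Work}

We have shown that the ability of a collection of buffers to solve obstruction-free consensus among $n$ processes is almost entirely determined by its total capacity. Capacity $n$ is sufficient with single-location instructions. Capacity $n-2$ is insufficient even with arbitrary read-only and write-only transactions. Thus, although multiple assignment raises the consensus number of registers without bound, it saves at most one register in the space hierarchy of~\cite{EGSZ16}.

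One case remains open: can total capacity $n-1$ ever suffice? In particular, are $n-1$ registers with multiple assignment enough for $n$ processes, for some $n$? By Theorem~\ref{thm:single}, every process in such an algorithm would have to perform a multiple assignment in some execution. Our argument for the unrestricted case keeps two processes out of the covering. The reason is that performing a postponed write preserves the solo decision of the writer, but need not preserve that of any one fixed process.

Our proofs also rely on the fact that writes return nothing. It would be interesting to know whether boxes can be adapted to instructions such as swap, where the process that overwrites a value also learns it.

\end{document}
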